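# The Cost of Learning to Coordinate in Team Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of reinforcement learners must estimate its game, and it must also agree on how to play it. Wang and Sandholm showed that both can be done in the limit. We determine what the second task costs. Suppose that each of $n$ agents has $q$ actions and its own $\varepsilon$-accurate estimate of the optimal Q-function, and that the team wants to play within $\Delta$ of the optimum. In a single state, the optimal number of miscoordinated steps is $n/\lfloor \Delta/2\varepsilon\rfloor\pm O(\log n)$, away from the jumps of this function. With state space $S$, over a wide range of accuracies, it is $\Theta((n+|S|)\varepsilon/\Delta)$. For Gaussian errors of variance $\sigma^2$ it is $\Theta(n(n+|S|)\sigma^2\log q/\Delta^2)$. The lower bounds hold for every interactive algorithm. In contrast, agents with identical estimates can coordinate in $O(\log nq)$ steps per state, even without common names for agents or actions. For fixed $q$, the optimal time in one state is $(1+o(1))\log_q n$.

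## 1 Introduction

Agents that share a payoff function can still fail to act as a team. Wang and Sandholm [16] divided multiagent reinforcement learning (RL) into identifying the game and learning to play it. The first problem also faces a single agent, and its complexity has been studied extensively. This paper is about the complexity of the second.

The *optimal adaptive learning* (OAL) algorithm of [16] collects the joint actions whose estimated values are within a tolerance of the best. It selects among them by a variant of Young's adaptive play [17]. OAL converges if the tolerance shrinks more slowly than the estimation error, but no bound on the time is given. Brafman and Tennenholtz [3] obtained time polynomial in the size of the game, which is exponential in the number of agents. Their agents see identical data and therefore hold identical models. Agents that are trained separately, as in zero-shot coordination [9], do not. Crawford and Haller [7] introduced the problem of coordinating in a known game without a common language. Kuusisto and Rönnholm [11] determined its worst-case time for two-player win-lose games.

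We determine how much time a given ratio of tolerance to error requires. We present algorithms in which agents point to good joint actions through their play (Section 3), and we prove matching lower bounds for all algorithms (Section 4). These lower bounds are the main contribution, and to our knowledge they are the first for this problem. They show that a tolerance of any constant multiple of the error costs a number of steps linear in $n$, although a central controller holding any one of the estimates would make no mistakes. We then show that the lack of a common language costs only logarithmically many steps, and we find the leading constant (Section 5).

Our algorithms use ideas from isolation by hashing [15], compression under uncertain priors [10, 5], and the exponential mechanism [12] as used in replicable learning [6]. One step of our lower bound follows the information-complexity method of [2, 4]; see also [14]. That method bounds total communication, which is not enough here, because a single step of play carries as many bits as a joint action. We need to show that *one agent* must signal for a long time. Finally, replicable selection among $M$ options was recently shown to need $\Omega(\log^2M/\Delta^2)$ samples [13]. That result concerns learners that do not interact. Our Gaussian bound describes how interaction substitutes for samples.

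## 2 The setting

### 2.1 Team Markov games

**Definition 1** *A team Markov game has $n\ge2$ agents with $q\ge 2$ actions each, a joint action space $A$ of size $q^n$, a finite state space $S$, a common payoff function on $S\times A$, a transition function, and a discount factor $\gamma\in[0,1)$.*

Let $Q^*$ be the optimal Q-function. A joint policy is an optimal Nash equilibrium if it maximizes $Q^*(s,\cdot)$ in every state $s$. We write $\log$ for the binary logarithm and put $m=\log|A|=n\log q$. Hidden constants are absolute unless we say that $q$ is fixed.

### 2.2 Learning to play when the estimates differ

Each agent $i$ starts with a private table $Q_i:S\times A\to\mathbb R$, the result of its own attempt to identify the game. We consider two error models.

* **Bounded errors.** The tables are arbitrary subject to $\|Q_i-Q^*\|_\infty\le\varepsilon$.
* **Gaussian errors.** The errors $Q_i(s,a)-Q^*(s,a)$ are independent $N(0,\sigma^2)$ variables.

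An *algorithm* gives each agent a randomized strategy. The strategy maps any table and any history of states, joint actions and payoffs to an action. It may depend on all the parameters. Until Section 5, the agents share names for agents, actions and states. Our lower bounds also allow shared random bits, which our algorithms do not need.

**Definition 2 (Cost of coordination)** *Fix a tolerance $\Delta>0$. Playing $a$ in state $s$ is a mistake if $Q^*(s,a)<\max_{a'}Q^*(s,a')-\Delta$. The cost of coordination is the least $M$ for which some algorithm has the following guarantee. For every game with the given parameters, every initial state, and tables obeying the error model, the infinite run contains at most $M$ mistakes with probability at least $2/3$.*

A policy that makes no mistakes loses at most $\Delta/(1-\gamma)$ in value. It is an optimal Nash equilibrium if $\Delta$ is below the smallest gap between optimal and suboptimal Q-values. For bounded errors we take $\Delta\ge2\varepsilon$, since otherwise the only acceptable joint action may be invisible in every table.

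## 3 Coordination algorithms

An agent can *announce* $b$ bits in $\lceil b/\log q\rceil$ steps by writing them in base $q$ with its actions. All agents can do this at once, in any state. A leader could announce its favorite joint action, but that takes $n$ steps.

The leader can do better by exploiting its freedom of choice. If it would accept any member of a large set $B$, the agents can first discard most of $A$ at random. The leader then only has to distinguish its choice from the remaining joint actions that another agent might rank higher.

**Pointing (for a leader with a nonempty set $B\subseteq A$, and integer parameters $b,c$)**

1. The leader announces $r=\max(0,\lfloor\log|B|\rfloor-c)$.
2. The agents publicly draw two independent hash functions $h:A\to\{0,1\}^r$ and $h':A\to\{0,1\}^b$, each with uniform and pairwise independent values. Let $H=\{a:h(a)=0\}$.
3. The leader takes the first $a^*\in B\cap H$ and announces $h'(a^*)$.
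4. Each agent $k$ adopts a maximizer of $Q_k$ over $\{a\in H:h'(a)=h'(a^*)\}$.

For step 2, embed $A$ in the field of order $2^{\max(\lceil m\rceil,b)}$ and truncate two random affine maps. One step of random play produces $n\lfloor\log q\rfloor\ge m/2$ public fair bits. We always have $b=O(m)$, so step 2 takes $O(1)$ steps.

In a single state, the best constant is obtained by letting the agents bid for the leadership.

**Auction algorithm (one state, bounded errors, integer parameter $1\le K\le n$)**

1. Agent 1 announces the integer $\lfloor n\max_aQ_1(a)/2\varepsilon\rfloor$ modulo $2n+1$. Every agent's own version of this integer is within $n$ of it, so everyone recovers it. Let $\theta$ be this integer times $2\varepsilon/n$.
2. Let $B_{i,j}=\{a:Q_i(a)\ge\theta-2\varepsilon j\}$. A nonempty $B_{i,j}$ has *score* $\lfloor\log|B_{i,j}|\rfloor-jm/K$. Each agent $i$ announces $j$ and $\lfloor\log|B_{i,j}|\rfloor$ for its highest-scoring set with $0\le j<K$, or announces that all these sets are empty.
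3. The agent with the highest score points with its set, using $c=\lceil\log4n\rceil$ and $b=\lceil m/K\rceil+3c+1$. Ties go to the lowest-numbered agent.
4. Each agent plays its part of the adopted joint action forever.

With many states, the agents divide the leadership and signal in parallel. Define

$$\kappa=\frac{n\varepsilon}{\Delta}\ \text{ for bounded errors},\qquad \kappa=\frac{n^2\sigma^2\ln q}{\Delta^2}\ \text{ for Gaussian errors}.$$

**Shared-leadership algorithm (any $S$, either error model)**

1. Set $\beta=2\ln|A|/\Delta$, $\psi=18\kappa\ln q$, $c=\lceil\log(9n|S|)\rceil$, $\Lambda=2^{c+1}(m+1)e^\psi$ and $b=\lceil6\log\Lambda\rceil+2c$. Assign each state a leader, with at most $\lceil|S|/n\rceil$ states per agent.
2. The leader $i$ of state $s$ sorts $A$ as $a^1,a^2,\dots$ by decreasing $Q_i(s,\cdot)$. It chooses $j$ to maximize $j\,e^{\beta Q_i(s,a^j)}$ and sets $B=\{a^1,\dots,a^j\}$.
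3. The leaders point for all their states, using the same two affine maps throughout.
4. Each agent plays its part of the adopted joint policy forever.

## 4 Proof of optimality

Section 4.1 bounds the cost of the two algorithms. Section 4.2 constructs games on which no algorithm does better. Section 4.3 combines the results.

### 4.1 Upper bounds

**Lemma 1** *In pointing, $B\cap H$ is empty with probability at most $2^{-c}$. Otherwise let $\rho_k=|\{a\in H:Q_k(a)\ge Q_k(a^*)\}|$. Given the tables and $h$, agent $k$ fails to adopt $a^*$ with probability at most $\rho_k2^{-b}$.*

**Proof.** If $r=0$, then $H=A$. If $r>0$, then $|B\cap H|$ has mean at least $2^c$ and variance at most its mean, so Chebyshev's inequality applies. Agent $k$ fails only if another of the $\rho_k$ joint actions collides with $a^*$ under $h'$. The choice of $a^*$ does not depend on $h'$, so each collision has probability $2^{-b}$. □

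**Theorem 2** *If $\Delta\ge2\varepsilon(K+1/n)$, then with probability at least $1-1/(3n)$ the auction algorithm makes no mistakes after step $n/K+O(\log n)$.*

**Proof.** Announcing $h'(a^*)$ takes $n/K+O(\log n)$ steps, and everything else takes $O(\log n)$. The set $B_{1,0}$ is nonempty, so there is a winning set $B=B_{i,j}$ and its score is nonnegative. Every $a\in B$ satisfies

$$Q^*(a)\ge\theta-2\varepsilon(K-1)-\varepsilon\ge\max Q^*-2\varepsilon K-2\varepsilon/n,$$

so it is not a mistake.

Let $v=\lfloor\log|B|\rfloor$. We claim that $|B_{k,j+1}|\le2^{v+m/K+1}$ for every agent $k$. If $j+1<K$, this holds because $B_{k,j+1}$ did not outscore $B$. If $j+1=K$, it holds because a nonnegative score gives $v+m/K\ge m$.

Since $Q_k(a^*)\ge Q_i(a^*)-2\varepsilon$, we have $\rho_k\le|B_{k,j+1}\cap H|$. The mean of the right side is at most $2^{v+m/K+1-r}\le 2^{m/K+c+1}$. By Lemma 1, the total failure probability is at most $2^{-c}+n2^{-2c}\le1/(3n)$. □

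**Theorem 3** *There is a constant $C$ such that, if $C\log(n|S|)\le\kappa\le n/C$, then with probability at least $1-1/(3n)$ the shared-leadership algorithm makes no mistakes after step $O((1+|S|/n)\kappa)$.*

**Proof.** For large enough $C$, we have $\ln\Lambda\le19\kappa\ln q\le\frac15\ln|A|$. Each state therefore takes its leader $O(\kappa)$ steps, which gives the time bound.

Fix a state with leader $i$, and drop the state from the notation. Put $Q_0=Q^*$. For $k=0,\dots,n$ define

$$\xi_k=Q_k-Q^*,\qquad W_k(a)=\frac{e^{\beta Q_k(a)}}{\sum_{a'}e^{\beta Q^*(a')}},\qquad Z_k=\sum_aW_k(a).$$

Thus $W_0$ is a probability vector and $W_k=W_0e^{\beta\xi_k}$. In both error models, $\mathbb E\,e^{\pm3\beta\xi_k(a)}\le e^\psi$. Consider the $2n+2$ quantities

$$\frac1{Z_i},\qquad 2^r\sum_{a\in H}W_k(a)\quad(1\le k\le n),\qquad 2^r\sum_{a\in H}\frac{W_i(a)^2}{W_k(a)}\quad(0\le k\le n).$$

Each has mean at most $e^\psi$. For the first, Jensen's inequality gives $1/Z_i\le\sum_aW_0(a)e^{-\beta\xi_i(a)}$. For the others, $\Pr(a\in H)=2^{-r}$ given the tables, and Hölder's inequality bounds both $\mathbb E\,e^{\beta\xi_k(a)}$ and $\mathbb E\,e^{2\beta\xi_i(a)-\beta\xi_k(a)}$ by $e^\psi$. Since $n\le m$, Markov's inequality shows that all the quantities are at most $\Lambda$, except with probability $2^{-c}$.

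Suppose this holds and $a^*$ exists. The choice of $B$ and the bound $\sum_{j\le|A|}1/j\le m+1$ give $Z_i\le(m+1)|B|\,W_i(a^*)$. As $|B|<2^{r+c+1}$, we get $2^rW_i(a^*)\ge\Lambda^{-2}$. The third family of bounds then gives

$$2^rW_k(a^*)\ge\frac{(2^rW_i(a^*))^2}{\Lambda}\ge\Lambda^{-5}\qquad(0\le k\le n).$$

For $k\ge1$, the second family now gives $\rho_k\le\Lambda^6$. For $k=0$, we use $2^r\le|A|$ and $W_0\le1$ to obtain

$$\max Q^*-Q^*(a^*)\le\frac{\ln|A|+5\ln\Lambda}{\beta}\le\Delta.$$

By Lemma 1, this state fails with probability at most $2\cdot2^{-c}+n\Lambda^62^{-b}\le3\cdot2^{-c}$. A union bound over the states completes the proof. □

### 4.2 Lower bounds

We arrange payoffs in levels, each much rarer than the one below. An agent's usual reading of one level looks like an overestimate of the level below, and the overestimates are far more numerous. We first show that the team rarely finds a valuable joint action that everyone reads in the usual way. We then show that a joint action with an unusual reading helps only if the agent who sees it signals for a long time.

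#### 4.2.1 Ladder games

For an integer $1\le\tau\le n$, put

$$\eta=\frac{q^{-\tau}}n,\qquad\delta=\frac1{100\,n^3|S|\ln q},\qquad\tau_0=2+\log_q\frac n{\delta^3}=O(\log(n|S|)).$$

**Definition 3 (Ladder)** *A $\tau$-ladder consists of an integer $L\ge1$, a number $g>\Delta/L$, distributions $\nu_0,\dots,\nu_L$ and $\mu_1,\dots,\mu_L$ on $\mathbb R$, and numbers $p_1,\dots,p_L\in(0,1]$, such that:*

1. *$\nu_\ell$ is supported on $[\ell g-\varepsilon,\ell g+\varepsilon]$ for bounded errors, and $\nu_\ell=N(\ell g,\sigma^2)$ for Gaussian errors;*
2. *$\nu_\ell\ge(1-\eta)\mu_\ell$ and $\nu_{\ell-1}\ge p_\ell\mu_\ell$ as measures, for $1\le\ell\le L$;*
3. *the probability vector $(w_0,\dots,w_L)$ with $w_\ell=\delta p_\ell w_{\ell-1}$ satisfies $q^nw_L\ge\ln(10|S|)$.*

Note that $w_0\ge1/2$. A ladder defines a random game. Each pair $x=(s,a)$ independently receives a level $u(x)$ with distribution $w$, and its payoff is exactly $g\,u(x)$. The successive states are independent and uniform, whatever the agents do. Given $u$, the agents receive independent *readings* $X_{i,x}\sim\nu_{u(x)}$. Their tables are $Q_i(x)=X_{i,x}+\gamma Lg/(1-\gamma)$.

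Call the game *complete* if every state has a joint action of level $L$. This fails with probability at most $|S|e^{-q^nw_L}\le0.1$. In a complete game, $Q^*(x)=g\,u(x)+\gamma Lg/(1-\gamma)$. The tables then obey the error model, and playing a pair of level 0 is a mistake.

Fix an algorithm and a horizon $T\le n|S|$. Condition on the sequence of states and on any shared random bits. Let $\Pi$ be the sequence of the first $T$ joint actions, and let $E_x$ be the event that $x$ is played in these steps. Let $\Pi^x$ be $\Pi$ cut off just after the first play of $x$, if there is one.

Fix the levels $z$ of all pairs other than $x$. Every payoff seen before the last action of $\Pi^x$ is determined by $z$ and the earlier actions. Suppose we draw each $X_{i,x}$ independently from some distribution $\varphi_i$, and draw the other readings as usual. Then $\Pi^x$ has a law of the form

$$P^{x,z}[\varphi_1,\dots,\varphi_n](\omega)=\prod_{i=1}^nf_i(\omega,\varphi_i).\tag{1}$$

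Here $f_i(\omega,\varphi_i)\in[0,1]$ is the probability that agent $i$ plays its part of $\omega$ when the others play theirs. It is linear in $\varphi_i$ and does not depend on $u(x)$.

**Lemma 4** *For every algorithm,*

$$\Phi:=\sum_x\sum_{\ell=1}^Lw_\ell\,\mathbb E_z\,P^{x,z}[\mu_\ell,\dots,\mu_\ell](E_x)\le0.03.$$

**Proof.** Fix $x$, $z$ and $\ell\ge1$. For a set $J$ of agents, let $P_J$ be the law (1) with $\varphi_i=\mu_\ell$ for $i\in J$ and $\varphi_i=\nu_{\ell-1}$ otherwise. Thus $P_\emptyset$ is the true law of $\Pi^x$ given $u=(z,\ell-1)$.

We compare $P_{[n]}$ with $P_\emptyset$ as in [2, 4]. Let $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, which depends only on the pointwise product $PP'$. For disjoint $J$ and $J'$, equation (1) gives $P_{J\cup J'}P_\emptyset=P_JP_{J'}$. Hence

$$d(P_{J\cup J'},P_\emptyset)=d(P_J,P_{J'})\le d(P_J,P_\emptyset)+d(P_{J'},P_\emptyset).$$

Induction and the Cauchy–Schwarz inequality give $d^2(P_{[n]},P_\emptyset)\le n\sum_id^2(P_{\{i\}},P_\emptyset)$.

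Let $P_{i,v}$ be $P_\emptyset$ with agent $i$'s reading of $x$ fixed to $v$. We measure information in nats. The inequality $d^2\le\mathrm{KL}$, convexity of KL, and $\mu_\ell\le\nu_{\ell-1}/p_\ell$ give

$$d^2(P_{\{i\}},P_\emptyset)\le\frac1{p_\ell}\,\mathbb E_{v\sim\nu_{\ell-1}}\mathrm{KL}(P_{i,v}\,\|\,P_\emptyset)\le\frac1{p_\ell}\,I\big(X_{i,x};\Pi\mid u=(z,\ell-1)\big).$$

The last step uses that $\Pi^x$ is a function of $\Pi$. The triangle inequality also gives

$$P_{[n]}(E_x)\le2P_\emptyset(E_x)+2d^2(P_{[n]},P_\emptyset).$$

Multiply by $w_\ell=\delta p_\ell w_{\ell-1}$, average over $z$, and sum over $x$ and $\ell$. This yields

$$\Phi\le2\delta\sum_x\Pr(E_x)+2\delta n\sum_{i,x}I(X_{i,x};\Pi\mid u).$$

The first sum is at most $T$. The readings are independent given $u$, so the second sum is at most $I(X;\Pi\mid u)\le nT\ln q$. Therefore $\Phi\le3\delta n^2T\ln q\le0.03$. □

#### 4.2.2 Unusual readings take time to communicate

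**Lemma 5** *If a $\tau$-ladder exists, the cost of coordination is at least $\tau$. If also $\tau\ge\tau_0$, the cost is at least $\frac12\lfloor\tau|S|/(100n)\rfloor$.*

**Proof.** For the first bound take $T=\tau$. Given an algorithm, define a *trembling* version of it. Each agent independently decides at the start, with probability $1/(n+1)$, to play uniformly at random throughout. The factors in (1) become

$$f_i'(\omega,\varphi)=\frac n{n+1}f_i(\omega,\varphi)+\frac{q^{-|\omega|}}{n+1}.$$

Since $|\omega|\le\tau$ and $\eta=q^{-\tau}/n$, condition 2 gives

$$f_i(\omega,\nu_\ell)\le f_i(\omega,\mu_\ell)+\eta\le(1+1/n)f_i'(\omega,\mu_\ell).$$

In words, an agent is less likely to have an unusual reading than to send any given short message by accident.

Multiply over the agents and apply Lemma 4 to the trembling algorithm. The original algorithm plays a pair of positive level within $\tau$ steps with probability at most

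$$\sum_x\sum_{\ell\ge1}w_\ell\,\mathbb E_z\,P^{x,z}[\nu_\ell,\dots,\nu_\ell](E_x)\le0.03e<0.1.$$

Now average over the states and shared bits. With probability at least $0.8$, the game is complete and the first $\tau$ steps are all mistakes. Some fixed complete game and initial state (with fixed tables, for bounded errors) therefore produce $\tau$ mistakes with probability at least $0.8$.

For the second bound take $T=\lfloor\tau|S|/(100n)\rfloor$, which we may assume is positive. For $\ell\ge1$ write $\nu_\ell=(1-\eta)\mu_\ell+\eta\mu_\ell'$, and generate each reading of positive level from this mixture. Call $x$ an *outlier for $i$* if $X_{i,x}$ comes from the second component. Fix a step $t\le T$. By Lemma 4, the probability that the pair played at step $t$ has positive level and is an outlier for nobody is at most $0.03$.

Fix an agent $i$. Condition on $u$, the other agents' tables, the random bits of all strategies, and the first $t-1$ states. The history before step $t$ is then determined by agent $i$'s actions, which form one of $q^{t-1}$ sequences. For each sequence and each possible state $s$ at step $t$, the other agents' next actions are determined. This leaves $q$ pairs that could be played in $s$.

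Let $Y$ be the number of states in which, for the actual sequence, one of these $q$ pairs is an outlier for $i$. For any fixed sequence, the corresponding count is stochastically dominated by a Binomial$(|S|,q\eta)$ variable. Put $\lambda=\ln\frac1{q\eta|S|}$. Since $\tau\ge\tau_0$, we have $\lambda\ge\frac\tau2\ln q$. Summing over the sequences,

$$\mathbb E\,e^{\lambda Y}\le q^{t-1}(1+q\eta e^\lambda)^{|S|}\le e\,q^{t-1}.$$

Jensen's inequality gives $\mathbb EY\le(1+(t-1)\ln q)/\lambda\le4T/\tau$.

The state at step $t$ is uniform and independent of everything earlier. So the pair played is an outlier for some agent with probability at most $4nT/(\tau|S|)\le0.04$. Each step thus has positive level with probability at most $0.07$. By Markov's inequality, with probability at least $1-0.14-0.1$ the game is complete and at least $T/2$ steps are mistakes. We fix an instance by averaging, as before. □

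**Lemma 6** *A $\tau$-ladder exists in each of the following cases:*

1. *bounded errors, $K=\lfloor\Delta/2\varepsilon\rfloor\ge1$, and $1\le\tau\le n/K-\tau_0$;*
2. *Gaussian errors, $\kappa\le n$, and $\tau_0\le\tau\le\kappa/200$.*

**Proof.** In case 1, take $g=2\varepsilon$ and $L=K+1$. Let $\mu_\ell$ be the point mass at $\ell g-\varepsilon$, and let $\nu_0=\mu_1$. For $\ell\ge1$, let $\nu_\ell$ put mass $1-\eta$ at $\ell g-\varepsilon$ and mass $\eta$ at $\ell g+\varepsilon$. Conditions 1 and 2 hold with $p_1=1$ and $p_2=\dots=p_L=\eta$. For condition 3,

$$q^nw_L\ge\tfrac12\delta^{K+1}\Big(\frac{q^{n/K-\tau}}n\Big)^K\ge\tfrac12\delta^{1-2K}\ge\frac1{2\delta}\ge\ln(10|S|).$$

In case 2, take $g=\sigma\sqrt{2\ln(1/\eta)}$ and $L=\lfloor\Delta/g\rfloor+1$. Let $\mu_\ell$ be $\nu_\ell=N(\ell g,\sigma^2)$ conditioned on $(-\infty,(\ell+1)g]$. This interval has $\nu_\ell$-probability at least $1-\eta$. On it, the density of $\nu_\ell$ relative to $\nu_{\ell-1}$ is at most $e^{3g^2/2\sigma^2}=\eta^{-3}$. As $\eta\le1/2$, condition 2 holds with $p_\ell=\eta^4$.

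Since $\tau\ge\tau_0$, we have $\delta\ge\eta$ and $\ln(1/\eta)\le2\tau\ln q$. Hence

$$L\ln\frac1\eta\le\frac\Delta\sigma\sqrt{\tau\ln q}+2\tau\ln q\le\Big(\frac1{\sqrt{200}}+\frac1{100}\Big)n\ln q\le\frac{n\ln q}{10}.$$

It follows that $q^nw_L\ge\frac12q^n\eta^{5L}\ge\frac12q^{n/2}\ge1/(2\delta)$, where the last step uses $n\ge\tau_0$. □

### 4.3 Main theorem: The cost of coordination

**Theorem 7 (Cost of coordination)** *There is an absolute constant $C$ with the following properties.*

*(a) Consider one state and bounded errors. If $K\ge1$ is an integer and $K+1/n\le\Delta/2\varepsilon<K+1$, then*

$$\Big|\,\text{cost}-\frac nK\,\Big|\le C\log n.$$

*(b) Consider any state space, and suppose $C\log(n|S|)\le\kappa\le n/C$. Then the cost is $\Theta((1+|S|/n)\kappa)$. That is, it is*

$$\Theta\Big(\frac{(n+|S|)\,\varepsilon}\Delta\Big)\ \text{ for bounded errors},\qquad\Theta\Big(\frac{n(n+|S|)\,\sigma^2\log q}{\Delta^2}\Big)\ \text{ for Gaussian errors}.$$

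**Proof.** For (a), the upper bound is Theorem 2 with parameter $\min(K,n)$. For the lower bound, apply Lemmas 5 and 6 with $\tau=\lfloor n/K-\tau_0\rfloor$. If this number is below 1, there is nothing to prove.

For (b), the upper bound is Theorem 3. Put $\tau=\lfloor\kappa/200\rfloor$, which is at least $\tau_0$ when $C$ is large. For bounded errors, $K=\lfloor\Delta/2\varepsilon\rfloor\ge1$ and $n/K\ge2\kappa\ge\tau+\tau_0$. So Lemma 6 supplies a $\tau$-ladder in both models. The larger of the two bounds in Lemma 5 is $\Omega((1+|S|/n)\tau)$. □

In the range of part (b), up to $n$ states can be settled for the price of one, within a constant factor.

The theorem also gives an exchange rate between data and interaction. Take one state and $q=2$, and let each agent average $N$ private payoff samples per joint action, with standard Gaussian noise. A central controller needs only $N=O(n/\Delta^2)$. At that order of sample size, the team makes $\Theta(n)$ mistakes. With more data its cost falls as $\Theta(n^2/(N\Delta^2))$, and it becomes logarithmic only when $N$ reaches order $n^2/(\Delta^2\log n)$.

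## 5 Coordinating without a common language

We now remove the shared names. A *relabeling* permutes the agents and each agent's actions.

**Definition 4 (Label-free algorithm [7, 11])** *An algorithm is label-free if the agents randomize independently at each step, using one rule that maps an agent, its table and the history to a mixed action, and this rule commutes with all relabelings.*

We first consider one state in which all agents know the same nonempty set $D\subseteq A$ of acceptable joint actions. This is the *virtual game* of [16]. If the optimality gap exceeds $4\varepsilon$, every agent can compute the set of optimal joint actions as $\{a:Q_i(a)\ge\max Q_i-2\varepsilon\}$. We say that the team *settles* once it repeats one member of $D$ forever.

The selection rule of OAL can be slow even here. If $q=2$ and $D=\{0\cdots0,\,1\cdots1\}$, its agents play uniformly until some joint action comes within Hamming distance one of $D$. That takes $\Omega(2^n/n)$ steps in expectation.

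### 5.1 Logarithmic time in every virtual game

The next algorithm makes proposals in parallel and checks them in order, as is done in parallel sampling [1].

**Theorem 8** *A label-free algorithm settles in $O(\log nq)$ expected steps for every $D$.*

**Proof.** In the first two steps each agent plays two distinct random actions, which then serve as its 0 and 1. The agents play fair bits until their bit strings are distinct, and they order themselves by these strings. More than $t$ bits are needed with probability at most $n^22^{-t}$.

They next build a public partial joint action that always extends to a member of $D$. Initially it is empty. For an unassigned agent $i$, let $F_i$ be the nonempty set of its actions that could be added. In each step, assigned agents repeat their actions and each unassigned agent plays uniformly from $F_i$. Everyone then scans these proposals in order and adds each one that can still be added.

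Let $f=|F_i|$ at the start of a step, with $f=0$ once $i$ is assigned. When the scan reaches an unassigned $i$, its set has shrunk to some $F'$ that is independent of its own proposal. Given $F'$, the next value of $f$ has mean at most

$$\Big(1-\frac{|F'|}f\Big)|F'|\le\frac f4.$$

So after $t$ such steps, some agent is unassigned with probability at most $nq4^{-t}$. □

In a known team Markov game, the agents can run this algorithm separately in each state. They then play $O(|S|\log nq)$ suboptimal joint actions in expectation.

### 5.2 The exact constant

For fixed $q$, making $n$ random strings distinct takes about $2\log_qn$ steps. We show that half as many steps break all the symmetries that matter.

We use two standard facts about permutations [8]. First, 3-cycles whose supports form a connected hypergraph generate the alternating group on the union of those supports. Second, if two permutations move exactly one common point, their commutator is a 3-cycle on that point and one further point from each support. The second fact underlies Bochert's classical bound for primitive groups.

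**Lemma 9** *Fix $q$ and $\zeta\in(0,1)$. Let $G$ be any group of permutations of the $n$ agents. Color the agents independently and uniformly with at least $n^{1+\zeta}$ colors, and let $\Gamma\le G$ be the subgroup that preserves colors. With probability $1-o(1)$, uniformly in $G$, every $G$-orbit in $\{1,\dots,q\}^n$ contains a point fixed by $\Gamma$.*

**Proof.** Let $k=\lceil2/\zeta\rceil$. Some color is used more than $k$ times with probability at most $n^{k+1-(1+\zeta)k}\le1/n$.

Join two agents if a 3-cycle in $G$ moves both. The group $G$ permutes the connected components and contains the alternating group of each. Call a component *large* if it has at least $n^{\zeta/2}$ agents, and *small* otherwise.

*Small components.* Let $i$ belong to a small component. Fix the other agents' colors, with classes $C_j$ of size at most $k$. Call color $j$ *dangerous* if $\Gamma$ would move $i$ when $i$ receives that color. In that case some $\pi_j\in G$ moves $i$, preserves $C_j\cup\{i\}$, and preserves every other class.

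Take a list of $k!$ distinct dangerous colors and apply their permutations in order. The product sends $i$ into the first listed class. It sends exactly one agent of each listed class into the next, and one agent of the last class to $i$. All other agents stay in their classes. So the cycle through $i$ is longer than $k!$. The $k!$-th power of the product therefore moves $i$, and it fixes every agent in an unlisted class.

Two disjoint lists give two permutations whose only common moved point is $i$. Their commutator joins $i$ to an agent from each list's classes. Thus every $2k!$ dangerous colors add two agents to the component of $i$, and there are at most $k!(n^{\zeta/2}+1)$ dangerous colors. A union bound over $i$ shows that $\Gamma$ fixes all agents in small components, except with probability $O(k!\,n^{-\zeta/2})$.

*Large components.* Call an agent *repeated* if another agent has its color. For a large component of size $v$, reveal the colors outside it first, and then those inside it one at a time. Each draw hits an already used color with probability at most $n^{-\zeta}$. The component has at most twice as many repeated agents as hits. So it has at least $v/q$ repeated agents with probability at most $2^vn^{-\zeta v/(2q)}=o(1/n)$.

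Suppose none of these bad events occurs. Every large component contains an agent with a unique color, so $\Gamma$ preserves that component. Moreover, $\Gamma$ moves only repeated agents of large components. Take any joint action. In a large component of size $v$, some action occurs at least $v/q$ times. There are fewer than $v/q\le v-2$ repeated agents, so an even permutation of the component gives that action to all of them. Doing this in every large component produces a point of the same orbit that $\Gamma$ fixes. □

**Theorem 10** *Fix $q$ and $\zeta\in(0,1)$, and let $n\to\infty$. Some label-free algorithm settles within $(1+\zeta)\log_qn+O(1)$ steps with probability $1-o(1)$, uniformly in $D$. Conversely, there is a set $D$ that every label-free algorithm misses during the first $(1-\zeta)\log_qn$ steps with probability $1-o(1)$.*

**Proof.** Each agent first plays all its actions in random order, which numbers them $1,\dots,q$. Let $G$ be the group of permutations of agents that preserve $D$ under this numbering. The agents then play uniformly for $\lceil(1+\zeta)\log_qn\rceil$ steps and use the resulting strings as colors. By Lemma 9, with probability $1-o(1)$ some member of $D$ is fixed by $\Gamma$.

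Each agent chooses an ordering of the agents that makes the description of $D$ and the coloring lexicographically least. It adopts the first $\Gamma$-fixed member of $D$ in that description. Any two such orderings differ by an element of $\Gamma$, so all agents adopt the same joint action.

For the converse, form $\lfloor n/2\rfloor$ pairs of agents. Let $D$ require the two agents in each pair to play different actions. While the agents of a pair have played identically, swapping them preserves $D$ and the history. They therefore use the same mixed action, and they match again with probability at least $1/q$. These events are independent across pairs given the history. The number of pairs that have matched for $t$ steps thus dominates a Binomial$(\lfloor n/2\rfloor,q^{-t})$ variable. For $t\le(1-\zeta)\log_qn$, it is positive with probability $1-o(1)$. □

**Corollary 11** *Fix $q$ and let $n\to\infty$. Under the hypotheses of Theorem 7(a), the cost of coordination for label-free algorithms is $\Theta(n/K+\log n)$.*

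**Proof.** The agents number their actions and order themselves in $q+O(\log n)$ steps, with high probability, and then run the auction algorithm. For the lower bound, combine Theorem 7(a) with the pairs game of Theorem 10, using exact tables and payoff $2\Delta$ on $D$ and 0 elsewhere. □

## 6 Conclusions and future research

Learning to play a team game has two obstacles, and their costs are very different. Symmetry among equally good joint actions costs logarithmically many steps. Disagreement among the agents' estimates costs a number of steps linear in the size of the team, divided by the ratio of tolerance to error. No scheme of conventions, shared randomness or signaling through play avoids the second cost.

Our bounds count steps of play and are worst-case over unstructured games. They do not count the work of producing the estimates, and the algorithm of Theorem 10 finds its ordering by brute force. It remains open whether succinct games, such as coordination graphs, can be as hard as ladder games. Other open questions are the leading constant for many states, and the cost when the action sets are very large and the agents share neither estimates nor labels.
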